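# On Convergence Factors for the Secular Equation

Claude

*Autonomous unpublished manuscript*

## Abstract.

We determine how far a convergence factor can improve the global convergence of an iteration for the secular equation of the least squares problem with a quadratic inequality constraint. We consider continuous, globally convergent one-point iterations without memory that use any fixed number of derivatives. Let $\kappa$ be the ratio of the extreme poles of the equation. For a fixed tolerance and unrestricted dimension, Reinsch's iteration needs $(1+o(1))\ln\kappa/\ln\ln\kappa$ steps in the worst case, and no iteration of the class has a smaller order of growth. For scale invariant iterations we find the best constants. If the convergence factor depends only on the values of the function and its derivatives, Reinsch's constant $1$ cannot be improved. If it may also contain the iterate, the infimum is $2/3$ for arbitrary starting values and $1/2$ for starting values below the root. Explicit factors approach both numbers.

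## 0. Introduction.

The problem

$$\|\mathbf A\mathbf x-\mathbf b\|=\min\quad\text{subject to}\quad\|\mathbf C\mathbf x-\mathbf d\|\le\alpha \tag{0.1}$$

is usually solved by way of its Lagrange multiplier. Let $\mathbf x(\lambda)$ satisfy

$$(\mathbf A^T\mathbf A+\lambda \mathbf C^T\mathbf C)\mathbf x=\mathbf A^T\mathbf b+\lambda \mathbf C^T\mathbf d .$$

One looks for the positive root $\lambda^*$ of the secular equation

$$f(\lambda):=\|\mathbf C\mathbf x(\lambda)-\mathbf d\|^2/\alpha^2=1 . \tag{0.2}$$

Newton's method is slow far from the root. Gander [3, Section 6] therefore studied iterations

$$\lambda\ \mapsto\ \lambda-\frac{f-1}{f'}\,G \tag{0.3}$$

with a "convergence factor" $G$. The choice $G=2f/(1+\sqrt f)$ gives the iteration of Reinsch [11], which is also the basis of the trust region algorithms of Hebden [5] and of Moré and Sorensen [9]. On Gander's test equation the step counts are 21 for Newton, 7 for Reinsch and 4 for Halley's method with a suitable factor.

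The following example shows the danger of a large factor. Gander proposed the third order iteration with

$$G=\tfrac12\left(\sqrt f+1/\sqrt f\right)e^{t/2},\qquad t=(f-1)f''/f'^2$$

(we use the form in [3, Table 1]). He left its global convergence open and advised a safeguard against long steps. For

$$f(\lambda)=\frac{0.01}{(1+\lambda)^2}+\frac1{(1+\lambda/100)^2}+\frac{0.5}{(1+\lambda/10^7)^2}$$

we have $\lambda^*\approx41$. From $\lambda_0=0$ the iteration gives $\lambda_1\approx2.0\cdot10^5$ and $\lambda_2\approx-2.4\cdot10^6$. If negative values are replaced by $0$, it cycles.

We ask how much a convergence factor can gain if global convergence is to be kept. We admit all continuous, globally convergent iteration functions of $\lambda,f,f',\dots,f^{(k)}$, with $k$ arbitrary but fixed. We count the steps needed to reach $|f-1|\le\varepsilon$ in exact arithmetic, in the worst case over all equations whose extreme poles have ratio at most $\kappa$. For fixed $\varepsilon\le1/100$ and $\kappa\to\infty$ the results are as follows, in units of $\ln\kappa/\ln\ln\kappa$.

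| Iterations | Lower bound | Attained or approached by |
|---|---|---|
| all | $1/3$ | not claimed to be sharp |
| scale invariant, $G$ does not contain $\lambda$ | $1$ | Reinsch's iteration |
| scale invariant | $2/3$ | (4.1) with $b=3/2$, $a\uparrow1/2$ |
| scale invariant, started at $\lambda_0\le\lambda^*$ | $1/2$ (upper limit) | (4.1) with $b=1$, $a\uparrow1$ |

The local order of convergence has no influence on these constants. We also show that, uniformly for $\kappa\ge1/\varepsilon$, the worst case of Reinsch's iteration has the order

$$\frac{\ln\kappa}{\ln\bigl(1+\ln\kappa/\ln(1/\varepsilon)\bigr)} ,$$

and that no scale invariant iteration improves on this by more than a factor depending on $k$.

Earlier analyses of such iterations, by Reinsch [11], Melman [7, 8] and Gould, Robinson and Thorne [4], establish monotonicity, convergence and local order. We know of no earlier sharp worst-case count, and of no lower bound for the whole class. The absence of memory is essential. An algorithm that stores an interval containing the root can bisect it on a logarithmic scale, which is how Ye [12] obtained a doubly logarithmic bound. Our lower bounds apply neither to such algorithms nor to discontinuous rules.

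## 1. Definitions and Basic Inequalities.

In the case in which (0.1) requires an iteration, we have by [3, (2.22) and Section 2.4]

$$f(\lambda)=f_\infty+\sum_{i=1}^n\frac{w_i}{(1+\lambda/\mu_i)^2},\qquad w_i>0,\quad0<\mu_1\le\dots\le\mu_n,\quad0\le f_\infty<1<f(0). \tag{1.1}$$

Every function (1.1) will be called a *length function*. We refer to the $\mu_i$ as its poles and put $\kappa(f)=\mu_n/\mu_1$. Our lower bounds use only functions with $f_\infty=0$. These all arise from (0.1) with $\mathbf C=\mathbf I$, $\mathbf d=\mathbf 0$ and a diagonal $\mathbf A$ of condition number $\sqrt{\kappa(f)}$.

Fix $k\ge1$. The *jet* of $f$ at $\lambda\ge0$ is $(\lambda,f(\lambda),\dots,f^{(k)}(\lambda))$, and its *residual* is $|f(\lambda)-1|$.

**Definition.** A *method* is a continuous function $F\ge0$ on the set of jets of length functions with the following property. Writing $F(\lambda)$ for its value on the jet of $f$ at $\lambda$, the sequence $\lambda_{j+1}=F(\lambda_j)$ converges to $\lambda^*$ for every length function $f$ and every $\lambda_0\ge0$.

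A method is *scale invariant* if replacing $\lambda$ by $c\lambda$ and each $f^{(j)}$ by $c^{-j}f^{(j)}$ multiplies $F$ by $c$, for all $c>0$. This says that the vectors $\mathbf x(\lambda_j)$ do not depend on the unit in which $\mathbf A$ and $\mathbf b$ are measured. All the formulas tested in [3] have this property.

A scale invariant method is *$\lambda$-free* if

$$F=\max\Bigl\{0,\ \lambda-\frac{f-1}{f'}\,G(f,f',\dots,f^{(k)})\Bigr\}.$$

Let $N(F,\kappa,\varepsilon)$ be the supremum of the first index $j$ with $|f(\lambda_j)-1|\le\varepsilon$, taken over all $f$ with $\kappa(f)\le\kappa$ and all $\lambda_0\ge0$. The number of poles is not restricted. Let $N_\ell\le N$ be the same supremum with $\lambda_0\le\lambda^*$. Throughout,

$$0<\varepsilon\le1/100,\qquad L=\ln\kappa,\qquad E=\ln(1/\varepsilon),$$

and $o(1)$ refers to $\kappa\to\infty$ with $\varepsilon$ and the method fixed.

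We shall use the quantities

$$h=\frac{f-1}{|f'|},\qquad t=\frac{(f-1)f''}{f'^2},\qquad q=-\frac h\lambda,\qquad R(\lambda)=\lambda+\frac{2f}{1+\sqrt f}\,h .$$

Here $h$ is Newton's correction, and Reinsch's iteration is $F_R=\max\{0,R\}$.

Put $p_i=w_i(1+\lambda/\mu_i)^{-2}$ and $u_i=1/(\lambda+\mu_i)$. Then $f=f_\infty+\sum p_i$, $f'=-2\sum p_iu_i$, $f''=6\sum p_iu_i^2$ and $f'''<0$. Hence

$$\frac{2(f-f_\infty)}{\lambda+\mu_n}\le|f'|\le\frac{2f}{\lambda+\mu_1},\qquad\frac{3f'^2}{2f}\le f''\le\frac{3|f'|}{\lambda+\mu_1}. \tag{1.2}$$

A termwise comparison gives, for $0\le x\le y$,

$$\Bigl(\frac{y+\mu_n}{x+\mu_n}\Bigr)^3\le\frac{f'(x)}{f'(y)}\le\Bigl(\frac{y+\mu_1}{x+\mu_1}\Bigr)^3. \tag{1.3}$$

**Lemma 1.1.**

(i) $R(\lambda)\le\lambda^*$ for all $\lambda\ge0$, and $R$ is nondecreasing on $[0,\lambda^*]$.

(ii) For $\lambda<\lambda^*$,

$$R\ge\lambda+h,\qquad R+\mu_1\ge\sqrt f\,(\lambda+\mu_1),\qquad(\lambda+\mu_1)\frac t3\le h\le\frac{\lambda+\mu_n}2 .$$

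(iii) For $\lambda>\lambda^*$ we have $1+2q\le(\lambda/\lambda^*)^2$.

*Proof.* Part (i) is Reinsch's argument. By (1.2), $\varphi=f^{-1/2}$ is increasing and concave. The map $R$ is Newton's map for $\varphi=1$, and $R'=(\varphi-1)\varphi''/\varphi'^2$.

Part (ii) follows from (1.2) and $R-\lambda=2f(\sqrt f-1)/|f'|$.

For (iii) we use (1.3):

$$1-f(\lambda)=\int_{\lambda^*}^\lambda|f'(x)|\,dx\le|f'(\lambda)|\int_{\lambda^*}^\lambda\frac{\lambda^3}{x^3}\,dx=\frac{\lambda|f'(\lambda)|}2\Bigl(\frac{\lambda^2}{\lambda^{*2}}-1\Bigr).\qquad\square$$

After its first step, Reinsch's iteration therefore increases monotonically to $\lambda^*$. So $F_R$ is a $\lambda$-free method.

## 2. The Iteration of Reinsch.

We shall show that every step is either long or reduces the residual. Radzik [10] used an alternative of this kind, between a decrease of the slope and a decrease of the residual, to count Newton steps for concave functions; see also [2, Lemma 3.1].

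We measure steps with the nondecreasing function

$$\xi(\lambda)=\ln\bigl(\min\{\lambda,\mu_n\}+\mu_1\bigr),$$

whose total increase on $[0,\infty)$ is $\ln(1+\kappa(f))$. The parameter $a$ in the next lemma is needed in Section 4.

**Lemma 2.1.** Let $0\le a\le1$ and $M\ge8$. Let $0\le x_1<x_1'\le x_2<x_2'\le\dots\le\lambda^*$ satisfy $f(x_j)>1+\varepsilon$ and

$$x_j'-x_j=\bigl(R(x_j)-x_j\bigr)\bigl(1+t(x_j)/3\bigr)^a .$$

Then $\xi(x_j')-\xi(x_j)\ge(1+a)\ln M$, with at most $3+6M\ln(M^4/\varepsilon)$ exceptions.

*Proof.* We drop the index $j$ and evaluate $f,h,t,R$ at $x$.

Suppose first that $t\le3M$ and $f\le M^4$. Put $\delta=h/\max\{1,t\}\le x'-x$. Since $f'''<0$ and $\delta f''\le|f'|$,

$$f(x')-1\le f-1-\delta|f'|+\tfrac12\delta^2f''\le f-1-\tfrac12\delta|f'|\le(f-1)\Bigl(1-\frac1{6M}\Bigr).$$

There are at most $1+6M\ln(M^4/\varepsilon)$ such steps.

All other steps satisfy $x'+\mu_1\ge M^{1+a}(x+\mu_1)$. Indeed, if $t>3M$, Lemma 1.1(ii) gives $x'-x\ge(x+\mu_1)(t/3)^{1+a}$. If $f>M^4$, it gives $x'+\mu_1\ge M^2(x+\mu_1)$. This proves the assertion for those with $x'\le\mu_n$.

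At most one step has $x<\mu_n<x'$. If $x\ge\mu_n$, then $t\le3$, so only the case $f>M^4$ remains. As $x'\ge\sqrt f\,x$,

$$f(x')\le f_\infty+f\cdot\Bigl(\frac{x+\mu_n}{x'+\mu_n}\Bigr)^2<5 .$$

So this case also occurs at most once. $\square$

**Theorem 2.1.** For every $M\ge8$,

$$N(F_R,\kappa,\varepsilon)\le\frac{\ln(1+\kappa)}{\ln M}+6M\ln\frac{M^4}\varepsilon+4 .$$

In particular $N(F_R,\kappa,\varepsilon)\le(1+o(1))L/\ln L$. For $\kappa\ge1/\varepsilon$ we have $N(F_R,\kappa,\varepsilon)=O\bigl(L/\ln(1+L/E)\bigr)$ with an absolute constant.

*Proof.* Apply Lemma 2.1 with $a=0$ to the steps after the first. Then choose $M=L/(\ln L)^3$ and $M=8\sqrt{L/E}$ respectively. $\square$

**Example.** The procedure for smoothing $m$ data in [3, Section 8] uses $F_R$. There $\mathbf C=\mathbf I$, and $\mathbf A$ is the $(m-2)\times m$ matrix of second differences. We have $\|\mathbf A\|\le4$, and the inner $m-2$ columns of $\mathbf A$ have smallest singular value $4\sin^2\frac\pi{2(m-1)}\ge4/(m-1)^2$. Thus $\kappa(f)\le m^4$. For all data, a fixed tolerance is reached within $(4+o(1))\ln m/\ln\ln m$ steps.

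## 3. Lower Bounds for One-point Methods.

A continuous iteration that converges globally has no cycle of period two. The role of this condition was explained by Coppel [1] and Kahan [6]. We combine it with the observation that a method cannot tell whether two distant jets belong to the same length function. Consequently it cannot take very long steps in both directions.

### 3.1 Consequences of Continuity.

The two lemmas of this section are standard applications of the intermediate value theorem.

**Lemma 3.1.** Let $F$ be a method, $f$ a length function and $0\le x<\lambda^*<y$. Then $F(x)>x$ and $F(y)<y$. Moreover,

$$F(x)<y\quad\text{or}\quad F(y)>x. \tag{3.1}$$

*Proof.* The root $\lambda^*$ is the only fixed point of $F$ and of $F\circ F$. So $F(\lambda)-\lambda$ has constant sign on each side of $\lambda^*$. The sign is positive on the left because $F(0)\ge0$. It is negative on the right because the iteration converges.

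If (3.1) fails, there is an $x'\in[x,\lambda^*)$ with $F(x')=y$. Then $F(F(x'))\le x'$, while $F(F(0))\ge0$. Hence $F\circ F$ has a fixed point in $[0,x']$, a contradiction. $\square$

**Lemma 3.2.** Let $g$ be a continuous real function without a fixed point on a compact interval $W$. Suppose $W$ contains $m$ nonoverlapping intervals with endpoints $x_i$ and $g(x_i)$. Then some orbit of $g$ has its first $m+1$ points in $W$.

*Proof.* By symmetry we may assume $g(\lambda)>\lambda$ and $x_1<g(x_1)\le x_2<\dots$. Let $z_m$ be the right end of $W$. Given $z_i\in W$ with $z_i\ge g(x_i)$, we have $g(x_i)\le z_i<g(z_i)$. So there is a $z_{i-1}\in[x_i,z_i)$ with $g(z_{i-1})=z_i$. Since $z_{i-1}\ge x_i\ge g(x_{i-1})$, we can continue down to $z_0$. $\square$

### 3.2 Flat Jets.

It is convenient to admit functions

$$f(\lambda)=\int(1+\lambda/\mu)^{-2}\,d\nu(\mu),$$

where $\nu$ is a finite positive measure of mass greater than $1$ with compact support in $(0,\infty)$. By Carathéodory's theorem, $f(0)$ and the jets of $f$ at $J$ given points are reproduced by a measure with at most $(k+1)J+1$ atoms in the support of $\nu$. A method is therefore defined on the jets of $f$, and every finite orbit for $f$ is also an orbit for a length function with poles in that support.

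For $\lambda>0$ we describe a jet by $\lambda$, $f$ and the vector $s=(s_1,\dots,s_k)$, where

$$s_j=\frac{(-\lambda)^jf^{(j)}(\lambda)}{(j+1)!}=\int K_j\Bigl(\ln\frac\mu\lambda\Bigr)d\nu(\mu),\qquad K_j(u)=\frac{e^{2u}}{(1+e^u)^{j+2}} .$$

For $j=0$ this formula gives $f$. We have

$$K_j(u)\le e^{2u}\ \ (j\ge0),\qquad K_j(u)\le e^{-u}\ \ (j\ge1),\qquad0\le1-K_0(u)\le2e^{-u}. \tag{3.2}$$

Put $\sigma_j=\int_{-\infty}^\infty K_j(u)\,du=1/(j(j+1))$ for $1\le j\le k$.

The vector $\sigma$ is interior to the convex cone generated by the vectors $(K_1(u),\dots,K_k(u))$. Otherwise a nonzero linear form would be nonnegative on these vectors and nonpositive on $\sigma$. It would then vanish on all of them, although the $K_j$ are linearly independent.

Choose a simplex in the cone with $\sigma$ in its interior, and write each vertex as a finite nonnegative combination of the generators. Barycentric coordinates then give constants $\beta\in(0,1)$, $B\ge1$ and functions

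$$g_v(\lambda)=\sum_i w_i(v)(1+\lambda/\tau_i)^{-2},\qquad\|v-\sigma\|_\infty\le2\beta, \tag{3.3}$$

with the following properties. The poles $\tau_i\in[1/B,B]$ are fixed. The weights are nonnegative, depend continuously on $v$, and have sum at most $B$. The vector $s$ of $g_v$ at $\lambda=1$ equals $v$.

From now on $D\ge\max\{7,B\}$ is a sufficiently large constant and $\theta_0\le1/(4B+4)$ is a sufficiently small one. Both depend only on $k$.

**Definition.** Let $0<\theta\le\theta_0$. Data $(\lambda,f,s)$ with $\lambda>0$ and $r=|f-1|$ form a *$\theta$-flat jet* if

$$0<r\le\tfrac12,\qquad\Bigl\|\frac s{\theta r}-\sigma\Bigr\|_\infty\le\beta .$$

We call it *left* if $f>1$ and *right* if $f<1$.

The next lemma shows in particular that all such data are jets of length functions. The case $\eta<1$ is used only in Section 3.5.

**Lemma 3.3.** Let a left $\theta$-flat jet at $x$ and a right $\theta'$-flat jet at $z$ be given, with residuals $r$ and $r'$. Put $r_0=r+r'$ and $y=\eta z$, where $0<\eta\le1$. Suppose that

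$$\frac yx\ge D^2\eta^{-k/2}\,\frac{r_0}{\theta r}\Bigl(\frac{r_0}{\theta'r'}\Bigr)^{1/2}. \tag{3.4}$$

Then there is a length function for which $f,f',\dots,f^{(k)}$ take the values of the first jet at $x$ and those of the second jet at $y$.

*Proof.* After scaling we may assume $x=1$. Put $\gamma=\theta r$, $\gamma'=\theta'r'$ and $p=Dr_0/\gamma$. Then $y\ge p\ge D$, and (3.4) says

$$\eta^{-k}r_0(p/y)^2\le\gamma'/D^2 .$$

We look for a function

$$f(\lambda)=\gamma g_v(\lambda)+\frac m{(1+\lambda/p)^2}+\gamma'g_{v'}\Bigl(\frac{\lambda-y+z}z\Bigr)+\frac{m'}{(1+\lambda/P)^2},$$

with unknowns in the compact convex set

$$\|v-\sigma\|_\infty\le2\beta,\quad\|v'-\sigma\|_\infty\le2\beta,\quad0\le m\le2r_0,\quad|m'-(1-r')|\le r_0/4. \tag{3.5}$$

The third term is a sum of the form (1.1) with total weight at most $B\gamma'$ and poles at least $y/B$. By taking $P$ large we make the fourth term as close as we wish to the constant $m'$ on $[0,y]$, together with $k$ derivatives.

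Consider the derivatives at $1$. The first term contributes $\gamma v_j$ to $s_j$. By (3.2), the second and third contribute at most

$$2r_0/p+B^2\gamma'/y\le(2+B^2)\gamma/D .$$

At $y$ we must prescribe $(-z)^jf^{(j)}(y)/(j+1)!$. The third term contributes $\gamma'v'_j$. The first two contribute at most

$$\eta^{-k}(B^3+2)r_0(p/y)^2\le(B^3+2)\gamma'/D^2,$$

and this also bounds their contribution to $f(y)$.

For large $D$ and $P$, the additional contributions are therefore at most $\beta\gamma$ at $1$ and at most $\beta\gamma'$ at $y$. We solve the conditions on the derivatives for the terms $v$ and $v'$ just displayed. By flatness, the resulting values lie within $2\beta$ of $\sigma$.

The conditions $f(y)=1-r'$ and $f(1)=1+r$ can be written

$$m'=1-r'-\zeta',\qquad m=(1+1/p)^2(1+r-m'-\zeta),$$

where $|\zeta|,|\zeta'|\le(B+1)(\gamma+\gamma')\le r_0/4$. On (3.5) the last bracket lies in $[r_0/2,3r_0/2]$, and $(1+1/p)^2\le4/3$.

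We have written all the conditions as a fixed point equation for a continuous map of (3.5) into itself. Brouwer's theorem gives a solution. $\square$

Next we construct two functions whose jets are flat on a long interval. For $\kappa>1$ and $0<\theta\le\theta_0$ put

$$e_+(\lambda)=\tfrac14\lambda^{-\theta},\qquad e_-(\lambda)=\tfrac14(\lambda/\kappa)^\theta,\qquad Z=D\kappa^\theta/\theta,\qquad W=[Z,\kappa/Z].$$

Let $f_+$ and $f_-$ belong to the measures

$$\begin{aligned}
d\nu_+&=\theta e_+(\mu)\,\mathbf 1_{[1,\kappa]}\,\frac{d\mu}\mu+\bigl(1+e_+(\kappa)\bigr)\delta_\kappa,\\
d\nu_-&=\theta e_-(\mu)\,\mathbf 1_{[1,\kappa]}\,\frac{d\mu}\mu+\tfrac34\delta_\kappa+d\omega .
\end{aligned} \tag{3.6}$$

Here $\delta_\kappa$ is the unit mass at $\kappa$, and $\omega$ is a positive measure of mass at most $3$ with compact support in $(0,1]$. Unless stated otherwise, $\omega=\delta_1$.

**Lemma 3.4.** For $\lambda\in W$ the jet of $f_+$ is left $\theta$-flat and the jet of $f_-$ is right $\theta$-flat. Their residuals lie between $e_\pm(\lambda)/2$ and $2e_\pm(\lambda)$.

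*Proof.* Write $e_\pm=e_\pm(\lambda)$. In the variable $u=\ln(\mu/\lambda)$, the density in (3.6) is $\theta e_\pm\exp(\mp\theta u)$ on an interval containing $[-\ln Z,\ln Z]$. The rest of the measure has bounded mass and lies in $|u|\ge\ln Z$. Moreover $1/Z\le4\theta e_\pm/D$ and $\nu_\pm([\lambda,\infty))=1\pm e_\pm$.

By (3.2) we have $K_j(u)\le e^{-|u|}$ for $j\ge1$, and $|K_0(u)-\mathbf 1_{u\ge0}|\le2e^{-|u|}$. Therefore

$$s_j=\theta e_\pm\bigl(\sigma_j+O(\theta+D^{-1/2})\bigr),\qquad f_\pm=1\pm e_\pm\bigl(1+O(\theta)\bigr),$$

with absolute constants. The assertion follows for large $D$ and small $\theta_0$. $\square$

For $\kappa\ge1/\varepsilon$ we shall use these functions with

$$\theta=\theta_0E/L. \tag{3.7}$$

All residuals on $W$ are then at least $\kappa^{-\theta}/8\ge\sqrt\varepsilon/8>\varepsilon$. The logarithmic length of $W$ is

$$|W|=L-2\theta_0E-2\ln(D/\theta).$$

For fixed $\varepsilon$ we have $|W|\sim L$ and $\ln(1/\theta)\sim\ln L$.

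### 3.3 The Order of Growth.

**Theorem 3.1.**

(i) Every method satisfies $N(F,\kappa,\varepsilon)\ge(\tfrac13-o(1))\,L/\ln L$.

(ii) There is a $c_k>0$, depending only on $k$, such that every scale invariant method satisfies

$$N(F,\kappa,\varepsilon)\ge c_k\frac L{\ln(1+L/E)}\qquad\text{for all }\kappa\ge1/\varepsilon .$$

*Proof.* Let $F_\pm$ be the iteration functions for $f_\pm$. They are continuous on $W$, and $F_-(\lambda)<\lambda<F_+(\lambda)$ there by Lemma 3.1.

(i) Put $Y=D^2(\varepsilon\theta)^{-3/2}$. Choose $\lfloor|W|/\ln Y\rfloor$ nonoverlapping blocks $[x,Yx]$ in $W$. By Lemma 3.3, the jet of $f_+$ at $x$ and the jet of $f_-$ at $Yx$ belong to one length function. So (3.1) gives

$$F_+(x)<Yx\quad\text{or}\quad F_-(Yx)>x .$$

One of these alternatives holds for at least half of the blocks. Lemma 3.2, applied to $F_+$ or to $F_-$, yields

$$N\ge\frac{|W|}{2\ln Y}. \tag{3.8}$$

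Since $\ln Y\sim\frac32\ln L$, this proves (i).

(ii) Now take $Y=12D^2\theta^{-3/2}$, and pair each block $[x,Yx]$ with its mirror image $[\kappa/(Yx),\kappa/x]\subset W$. As $e_+(x)=e_-(\kappa/x)$, the residuals $r$ of $f_+$ at $x$ and $r'$ of $f_-$ at $\kappa/x$ satisfy $r+r'\le5\min\{r,r'\}$.

Scale the second jet to the point $Yx$. Then (3.4) holds with $\eta=1$. By (3.1) and scale invariance,

$$F_+(x)<Yx\quad\text{or}\quad F_-(\kappa/x)>\kappa/(Yx).$$

So (3.8) holds again, and now $\ln Y$ is at most a constant times $\ln(1+L/E)$. If $L$ exceeds a constant depending on $k$, then $|W|\ge L/4$ and we are done. For smaller $L$ it is enough that $N\ge1$. $\square$

### 3.4 The Constants for Scale Invariant Methods.

Fix $\varepsilon$ and a scale invariant method $F$. Considering only jets with residual greater than $\varepsilon$, define

$$\Lambda_+(\theta)=\sup_{\text{left }\theta\text{-flat}}\frac F\lambda,\qquad\Lambda_-(\theta)=\sup_{\text{right }\theta\text{-flat}}\frac\lambda F .$$

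These numbers lie in $(1,\infty]$. Start the iteration for $f_+$ at the left end of $W$, and the iteration for $f_-$ at the right end. With $\theta$ as in (3.7) we obtain

$$N_\ell\ge\frac{|W|}{\ln\Lambda_+(\theta)},\qquad N\ge\frac{|W|}{\ln\Lambda_-(\theta)}. \tag{3.9}$$

**Lemma 3.5.** Let $Q=D^2\varepsilon^{-3/2}$. For all $\theta,\theta'\le\theta_0$,

$$\min\{\Lambda_+(\theta),\Lambda_-(\theta')\}\le\frac Q{\theta\sqrt{\theta'}} .$$

*Proof.* Denote the right side by $Y$. If the assertion fails, there is a left $\theta$-flat jet with $F/\lambda>Y$ and a right $\theta'$-flat jet with $\lambda/F>Y$. Scale them to the points $1$ and $Y$. By Lemma 3.3 they belong to one length function, which contradicts (3.1). $\square$

**Theorem 3.2.** Every scale invariant method satisfies

$$N(F,\kappa,\varepsilon)\ge\bigl(\tfrac23-o(1)\bigr)\frac L{\ln L}.$$

*Proof.* Combine (3.9) with Lemma 3.5 for $\theta'=\theta$. $\square$

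A method that is started below the root may take longer steps to the right. It has to pay for them when it passes the root.

**Theorem 3.3.** Every scale invariant method satisfies

$$\limsup_{\kappa\to\infty}\ N_\ell(F,\kappa,\varepsilon)\,\frac{\ln L}L\ge\frac12 .$$

*Proof.* Suppose the upper limit is less than $1/2$. By (3.9) there is a $c>2$ with $\Lambda_+(\theta)>\theta^{-c}$ for all small $\theta$. Given a small $\theta'$, apply Lemma 3.5 with $\theta^{c-1}=\sqrt{\theta'}/Q$. Its right side is then $\theta^{-c}$, so

$$\Lambda_-(\theta')\le(Q^2/\theta')^{c/(2c-2)}. \tag{3.10}$$

Now let $\theta\to0$. For each $\theta$ choose a left $\theta$-flat jet at $\lambda=1$ with residual $r>\varepsilon$ on which $F$ has a value $y>\theta^{-c}$. Put

$$\gamma=\theta r,\qquad p=D/\gamma=O(y^{1/c}),\qquad\kappa'=y(\ln y)^2/p,\qquad\theta'=\theta_0E/\ln\kappa' .$$

Let $\tilde f$ belong to the second measure in (3.6), with parameters $\kappa',\theta'$ and with $\omega=0$. We claim that

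$$f(\lambda)=\gamma g_v(\lambda)+m(1+\lambda/p)^{-2}+\tilde f(\lambda/p)$$

has the chosen jet at $1$ for some $v$ as in (3.3) and some $m\in[0,2]$.

The last two terms contribute at most $3/p\le\beta\gamma$ to each $s_j$ at $1$. So solving the conditions on the derivatives for $v$ gives a vector within $2\beta$ of $\sigma$. Also $\frac12\le\tilde f(1/p)\le1$ and $0\le\gamma g_v(1)\le r$. So solving $f(1)=1+r$ for $m$ gives a value in $[0,4/3]$. Brouwer's theorem proves the claim.

The function $f(p\,\cdot)$ is an $f_-$ for the parameters $\kappa',\theta'$, with the first two terms playing the part of $\omega$. By Lemma 3.4 the jets of $f$ are right $\theta'$-flat, with residual greater than $\varepsilon$, on the interval

$$[\,pZ',\ y(\ln y)^2/Z'\,],\qquad Z'=D\varepsilon^{-\theta_0}/\theta'=O(\ln y).$$

For large $y$ this interval contains $y$. The poles of $f$ have ratio at most $\kappa:=By(\ln y)^2$, so $L\sim\ln y$ and $\ln(1/\theta')\sim\ln L$.

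The iteration from $\lambda_0=1<\lambda^*$ jumps to $y$. It then decreases by a factor of at most $\Lambda_-(\theta')$ per step until it leaves the interval. By (3.10),

$$N_\ell(F,\kappa,\varepsilon)\ge\frac{\ln\bigl(y/(pZ')\bigr)}{\ln\Lambda_-(\theta')}\ge\Bigl(2\Bigl(1-\frac1c\Bigr)^2-o(1)\Bigr)\frac L{\ln L}.$$

The constant exceeds $1/2$ because $c>2$. This is a contradiction. $\square$

### 3.5 Convergence Factors That Do Not Contain $\lambda$.

**Theorem 3.4.** Every $\lambda$-free method satisfies $\Lambda_+(\theta)=O(1/\theta)$ for fixed $\varepsilon$. Consequently

$$N_\ell(F,\kappa,\varepsilon)\ge(1-o(1))\frac L{\ln L}.$$

*Proof.* Consider the right $\theta_0$-flat jet at $z$ with $f=1/2$ and $s=\theta_0\sigma/2$. By scale invariance and Lemma 3.1, $F=(1-\eta)z$ on this jet, where $\eta\in(0,1]$ does not depend on $z$. The correction $hG$ is therefore at most $-\eta z$. Since $hG$ does not contain $\lambda$, the same values of $f,\dots,f^{(k)}$ at the point $y=\eta z$ give $F(y)=0$.

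Take any left $\theta$-flat jet at $x$ with residual greater than $\varepsilon$, and choose $z$ so that

$$y=x\,D^2\eta^{-k/2}(2/\theta_0)^{1/2}/(\varepsilon\theta).$$

Lemma 3.3 joins the two sets of data. As $F(y)=0<x$, (3.1) gives $F(x)<y$. This is the first assertion, and (3.9) gives the second. $\square$

**Corollary 3.1.** Reinsch's iteration satisfies $N(F_R,\kappa,\varepsilon)=(1+o(1))L/\ln L$. This remains true if only the starting value $\lambda_0=0$ is admitted. For $\kappa\ge1/\varepsilon$, the number $N(F_R,\kappa,\varepsilon)$ lies between two positive absolute multiples of $L/\ln(1+L/E)$.

*Proof.* Combine Theorems 2.1, 3.1(ii) and 3.4. By Lemma 1.1(i), the orbit of $0$ is the slowest of those that start in $[0,\lambda^*]$. $\square$

The next corollary explains the failure in the example of the Introduction.

**Corollary 3.2.** Suppose that (0.3), with a factor $G(f,t)$ and with negative values replaced by $0$, is a method. Then for each $f\in(1,3/2]$ the factor $G(f,t)$ is bounded as $t\to+\infty$.

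*Proof.* Take $k=2$ and $\varepsilon<f-1$. The jet with $s=\theta(f-1)\sigma$ has $h=\lambda/\theta$ and $t=1/\theta$. Hence $1<1+G(f,1/\theta)/\theta\le\Lambda_+(\theta)=O(1/\theta)$. $\square$

## 4. Convergence Factors That Approach the Bounds.

Trial steps that may pass the root are also used in the look-ahead Newton method of Dadush, Koh, Natura and Végh [2]. There an unsuccessful trial is discarded, which a method without memory cannot do. Instead we limit the steps from the right, so that every passage over the root brings the iterate closer to it in a weighted logarithmic distance.

Let $b\ge1$ and $0<a<1/(2b-1)$. We define

$$F_{a,b}(\lambda)=\begin{cases}\lambda+h\,\dfrac{2f}{1+\sqrt f}\,\Bigl(1+\dfrac t3\Bigr)^a,&f\ge1,\\[3mm]\max\bigl\{R(\lambda),\ \lambda(1+2q)^{-b}\bigr\},&f<1.\end{cases} \tag{4.1}$$

Only $f$, $f'$ and $f''$ are needed, and these come from one factorization [3, Section 5.4]. The iterate enters the convergence factor through $q$.

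### 4.1 Global Convergence.

**Theorem 4.1.** $F_{a,b}$ is a scale invariant method, and its convergence is at least quadratic.

*Proof.* Continuity and scale invariance are clear from (4.1). Write $F=F_{a,b}$. We have $F(\lambda)>\lambda$ to the left of $\lambda^*$, and $0<F(\lambda)<\lambda$ to the right.

Let $x<\lambda^*$ and $T=1+t(x)/3$. By (4.1) and Lemma 1.1(ii),

$$F(x)\le R(x)T^a,\qquad F(x)+\mu_1\le(R(x)+\mu_1)T^a,\qquad T\le\min\Bigl\{\frac{R(x)+\mu_1}{x+\mu_1},\ 1+\kappa(f)\Bigr\}. \tag{4.2}$$

Together with parts (i) and (iii) of the same lemma this gives, for $0<x<\lambda^*<y$,

$$\frac{F(x)}{\lambda^*}\le\Bigl(\frac{\lambda^*}x\Bigr)^a,\qquad\frac{\lambda^*}{F(y)}\le\Bigl(\frac y{\lambda^*}\Bigr)^{2b-1}. \tag{4.3}$$

Choose $\rho$ with $2b-1<\rho<1/a$, and put

$$V(\lambda)=\begin{cases}\ln(\lambda^*/\lambda),&0<\lambda\le\lambda^*,\\ \rho\ln(\lambda/\lambda^*),&\lambda\ge\lambda^*.\end{cases}$$

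Call a step *crossing* if $\lambda^*$ lies strictly between its endpoints, and *one-sided* otherwise. A one-sided step from $\lambda\ne\lambda^*$ decreases $V$. By (4.3), a crossing step multiplies $V$ by at most

$$\chi=\max\{a\rho,\ (2b-1)/\rho\}<1 .$$

From $\lambda_1>0$ on, the iterates thus stay in a compact subset of $(0,\infty)$. Every accumulation point $z$ satisfies $V(F(z))=V(z)$, so $z=\lambda^*$.

To the left of the root, $F-R=O((\lambda-\lambda^*)^2)$. To the right, the two expressions in (4.1) are $\lambda-\lambda q+O(q^2)$ and $\lambda-2b\lambda q+O(q^2)$, so $F=R$ near the root. Since $R$ is a Newton map, the convergence is at least quadratic. $\square$

### 4.2 The Number of Steps.

**Theorem 4.2.** For fixed $\varepsilon$,

$$N(F_{a,b},\kappa,\varepsilon)\le\Bigl(\max\Bigl\{\frac1{1+a},\frac1b\Bigr\}+o(1)\Bigr)\frac L{\ln L},$$

$$N_\ell(F_{a,b},\kappa,\varepsilon)\le\Bigl(\frac1{1+a}+o(1)\Bigr)\frac L{\ln L}.$$

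*Proof.* We count the steps that start with residual greater than $\varepsilon$. Put $M=L/(\ln L)^3$, and let $\kappa$ be so large that $M\ge8$. Since $V$ decreases, the iterates below $\lambda^*$ increase and those above $\lambda^*$ decrease. In particular the one-sided steps do not overlap.

*Crossing steps.* After the first crossing from the left, $V\le\ln(1+\kappa)$ by (4.2). By (1.2), $|\ln f(\lambda)|\le2|\ln(\lambda/\lambda^*)|\le2V(\lambda)$. So the residual is at most $\varepsilon$ once $V\le\varepsilon/4$. Each crossing gains the factor $\chi$, and hence there are $O(\ln L)$ crossing steps.

*One-sided steps from the left.* By Lemma 2.1, all but $O(M\ln M)$ of them increase $\xi$ by at least $(1+a)\ln M$.

*One-sided steps from the right.* At most one of them ends at $\lambda^*$. Since $R\le\lambda^*$, the others have the form $y\mapsto y'=y(1+2q)^{-b}>\lambda^*$.

If $q\le M$, then $y-y'\ge2yq/(1+2q)\ge|h|/(1+2M)$. By convexity of $f$,

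$$1-f(y')\le(1-f(y))\Bigl(1-\frac1{1+2M}\Bigr).$$

There are $O(M)$ such steps.

Now let $q>M$. If $\mu_1\le y'<y\le\mu_n$, then

$$\xi(y)-\xi(y')\ge\ln\frac y{2y'}\ge b\ln M .$$

The case $y\le\mu_1$ is impossible, since (1.3) would give $1-f(y)\le y|f'(0)|\le8y|f'(y)|$, that is, $q\le8$. At most one step has $y'<\mu_1<y$.

Finally let $y>\mu_n$, and put $z=\max\{\lambda^*,\mu_n\}$. By (1.3),

$$1-f(y)\ge f(z)-f(y)\ge|f'(y)|\int_z^y\Bigl(\frac y{2x}\Bigr)^3dx .$$

Thus $1+2q\ge(y/z)^2/8$. As also $1+2q>8$, we get $1+2q>y/z$, and so $y'<z$. Because $y'>\lambda^*$, this means $y'<\mu_n$. This case too occurs at most once.

Altogether there are $o(L/\ln L)$ exceptional steps. The remaining steps do not overlap, and each changes $\xi$ by at least $\min\{1+a,b\}\ln M$. The total increase of $\xi$ is at most $\ln(1+\kappa)$, and $\ln M\sim\ln L$. This proves the first bound.

For the second bound let $\lambda_0\le\lambda^*$. If no step crosses, Lemma 2.1 suffices. Otherwise let $x\mapsto y$ be the first crossing step, and put

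$$\ell_0=\xi(x)-\xi(0),\qquad\ell_1=\xi(R(x))-\xi(x),\qquad\ell_2=\xi(y)-\xi(R(x)).$$

Then $\ell_2\le a\ell_1$. This follows from (4.2) if $R(x)<\mu_n$, and otherwise $\ell_2=0$.

Every later iterate $\tilde x<\lambda^*$ exceeds $x$, so $F(\tilde x)\ge R(\tilde x)\ge R(x)$ by Lemma 1.1(i). Hence all later one-sided steps, with at most one exception, lie in $[R(x),y]$. Up to $o(L/\ln L)$, the number of steps is therefore at most

$$\frac1{\ln M}\Bigl(\frac{\ell_0}{1+a}+\ell_2\Bigr)\le\frac{\ell_0+\ell_1+\ell_2}{(1+a)\ln M}\le\frac{\ln(1+\kappa)}{(1+a)\ln M}.\qquad\square$$

**Corollary 4.1.** Let $k\ge2$ and $0<\varepsilon\le1/100$ be fixed. With the infimum taken over all scale invariant methods,

$$\inf_F\ \limsup_{\kappa\to\infty}\frac{N(F,\kappa,\varepsilon)}{N(F_R,\kappa,\varepsilon)}=\frac23,\qquad\inf_F\ \limsup_{\kappa\to\infty}\frac{N_\ell(F,\kappa,\varepsilon)}{N_\ell(F_R,\kappa,\varepsilon)}=\frac12 .$$

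Over the $\lambda$-free methods both infima equal $1$.

*Proof.* By Corollary 3.1 both denominators are asymptotic to $L/\ln L$. The lower bounds are Theorems 3.2, 3.3 and 3.4. For the upper bounds use Theorem 4.2, first with $b=3/2$ and $a\uparrow1/2$, then with $b=1$ and $a\uparrow1$. In the $\lambda$-free case take $F=F_R$. $\square$
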